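# How Wide Can Token Embeddings Be and Still Cluster?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the width $D$ of token embeddings affects the number of samples that gradient flow needs to cluster them by hidden class. We work in the model of Buchholz. A sample consists of one of $N$ tokens for each of $I$ slots, its label depends only on the classes of these tokens, and predictions come from a read-out that is affine in each embedding. We first show that width by itself is free: for a fixed bounded read-out, order $N\ln N$ samples suffice at every width. If the read-out is also trained, by any rule that keeps it bounded, then order $N\ln N+\min(D,N)^{I-1}$ samples suffice, although the model has order $ND+D^I$ parameters. We then show that the second term is necessary where it dominates. For any $\gamma>0$, it is sharp up to a constant for $D\le N^{1-\gamma}$ and up to a factor $N^\gamma$ in general. With fewer samples, a bounded Hebbian read-out memorizes the data and holds the embeddings near their random initialization for all time.

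## 1 Introduction

A language model can transfer what it knows about one word to another if the two have similar embeddings. It is therefore useful to know when training brings interchangeable tokens together.

Buchholz [5] isolated this question in a model where tokens belong to a few hidden classes and are seen only through their interactions. For read-outs that are affine in each slot, he proved that gradient flow with weight decay clusters the embeddings by class, given order $N^2\ln^2N$ samples and a small initialization. The read-out may change during training as long as it stays bounded. His constants depend on the width $D$, and he points to the small width as a main difference from practice.

Here we ask what width costs in samples, and which part of the model is responsible. The embeddings have $IND$ parameters and the read-out has about $D^I$. Either could be used to fit the sample without identifying any two tokens.

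Several lines of work bear on this question. Counting parameters gives generalization bounds for Tucker models at about $ND+D^I$ samples [7]. For two slots, max-norm bounds do not depend on the width [15]. They rest on Grothendieck's inequality, whose trilinear analogue fails [17], and higher-order Tucker models have been observed to overfit as the width grows [11]. Recent analyses of token embeddings treat small initialization [19] or two-token models [6], or deduce clustering from a small population error [18]. Work on associative memories studies what a read-out can store on fixed random embeddings [2, 3, 14].

Closest to our lower bound are Hopfield networks of order $I$, which store about $D^{I-1}$ patterns [1, 9, 13]. We borrow the idea of an energy barrier from Newman [13]. In that setting the patterns are independent and are recalled one at a time. Here the stored tuples share their factors, and all embeddings move together. To our knowledge, the dependence of the clustering threshold on the width has not been determined before.

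Our contributions are the following.

- We prove clustering in mean square from any bounded initialization that is independent of the data, given order $N\ln N+\min(W,D^{I-1},N^{I-1})$ samples. Here $W$ is the metric entropy of the available read-outs, and no constant depends on $D$.
- We construct a bounded read-out under which randomly initialized embeddings never cluster. It matches the term $D^{I-1}$ up to a constant.
- We deduce that the terms $W$ and $N^{I-1}$ are also sharp, up to factors $\ln N$ and $N^\gamma$ respectively.

**Notation.** We write $[N]=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm, $B$ for the unit ball, and $\mathbf e_n$ for a basis vector. A *table* is a map $u:[I]\times[N]\to\mathbb R^D$. We set
$$\|u\|_p=\Big(\frac1N\sum_{i,n}|u(i,n)|^p\Big)^{1/p},\qquad \|u\|_\infty=\max_{i,n}|u(i,n)|,$$
and use the same normalization for functions on $[N]$. For a function $\phi$ of $I$ vectors, $\|\phi\|=\sup_{B^I}|\phi|$. We identify tensors with multilinear forms, so for a tensor this is the injective norm. The letter $C$ denotes constants that may change from line to line and never depend on $N$, $D$ or $S$.

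## 2 Setting and Motivation

An example shows what can go wrong. Let $D=N$ and give each token its own basis vector. Let the read-out be the tensor that holds the labels of the sampled tuples and is zero elsewhere. This model fits the data while keeping all tokens apart. A bound on the read-out excludes it only if the tensor is large on some other unit vectors. We therefore need to know when a bounded read-out can act as such a lookup table, and whether the embeddings then stay where they are.

We now recall the model of [5]. There are $I\ge2$ slots with $N\ge2$ tokens each, and maps $\Pi_i:[N]\to[K]$ assign the tokens to classes. The label of $\boldsymbol n\in[N]^I$ is
$$f(\boldsymbol n)=g(\Pi(\boldsymbol n)),\qquad \Pi(\boldsymbol n)=(\Pi_1(n_1),\dots,\Pi_I(n_I)),$$
where $g:[K]^I\to\mathbb R$. The dataset $\mathcal D$ consists of $S$ independent uniform tuples $\boldsymbol n^s$ and their labels. We write $\hat P$ for the average over $\mathcal D$ and $P$ for the average over $[N]^I$. Throughout,
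$$\sigma=\sqrt{N\ln N/S}.$$

The embeddings form a table $v$, and $\boldsymbol v(\boldsymbol n)=(v(1,n_1),\dots,v(I,n_I))$. A *read-out* is a function $\hat f:(\mathbb R^D)^I\to\mathbb R$ that is affine in each slot, called slot-wise linear in [5]. We denote by $\mathcal F_M$ the read-outs with $\|\hat f\|\le M$. The training and test errors are
$$\hat\ell=\hat P\big(\hat f(\boldsymbol v)-f\big)^2,\qquad \ell=P\big(\hat f(\boldsymbol v)-f\big)^2 .$$
For $\lambda>0$, the embeddings follow the gradient flow of $\frac N2(\hat\ell+\lambda\|v\|_2^2)$:
$$\dot v(i,n)=-\frac NS\sum_{s:\,n_i^s=n}\big(\hat f_t(\boldsymbol v(\boldsymbol n^s))-f(\boldsymbol n^s)\big)\nabla_i\hat f_t(\boldsymbol v(\boldsymbol n^s))-\lambda v(i,n).\tag{1}$$
A *trajectory* is a measurable path $t\mapsto\hat f_t$ together with an absolutely continuous solution of (1).

Let $Q$ be the orthogonal projection that subtracts from each embedding the mean of its class. Clustering means that the displacements $\delta(t)=Qv(t)$ become small.

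## 3 Analysis of Gradient Dynamics above the Threshold

In this section we give conditions under which no choice of bounded read-outs can prevent clustering.

**Assumptions.** The first assumption describes the available read-outs.

**Assumption 1.** *We have $|g|\le M$, and $\hat f_t\in\mathcal T$ for all $t$, where $\mathcal T\subset\mathcal F_M$ does not depend on $\mathcal D$.*

Within $\mathcal T$, the path $\hat f_t$ may depend on the data and the embeddings in any way. The choice $\mathcal T=\mathcal F_M$ is allowed.

**Assumption 2.** *We have $\|v(t)\|_\infty\le1$ for all $t$.*

Theorem 5 of [5] makes an a-priori assumption of the same kind. Other radii reduce to this one by rescaling. If the read-outs are $I$-linear, $\max g^2\le2\lambda$, and every token occurs at most $2S/N$ times, then it suffices to assume the bound at $t=0$. Indeed, in that case
$$\frac12\frac{d}{dt}|v(i,n)|^2=\frac NS\sum_{s:\,n_i^s=n}(f-\hat f_t)\hat f_t-\lambda|v(i,n)|^2\le\frac{\max g^2}2-\lambda|v(i,n)|^2.\tag{2}$$

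**Results.** Our first main result is the following.

**Theorem 1.** *There are $c,C>0$, depending only on $I,K,M,\lambda$, with the following property. Let $S\ge CN\ln N$. Fix a table $v^0$ with $\|v^0\|_\infty\le1$, and let $e^W$ be the size of a smallest $c$-net of $\mathcal T$ in the norm $\|\cdot\|$. Consider the trajectories that satisfy Assumptions 1 and 2 and at least one of the conditions*

*(a) $v(0)=v^0$ and $S\ge C\min(W,D^{I-1})$,*

*(b) $S\ge CN^{I-1}$,*

*(c) $\|\delta(0)\|_2\le c$.*

*With probability at least $1-2/N$, all of them satisfy, for all $t\ge0$,*
$$\|\delta(t)\|_2+|\hat\ell(t)-\ell(t)|\le C\big(e^{-\lambda t/2}+\sigma\big).\tag{3}$$
*If $S\ge N^{1+\gamma}$ for some $\gamma>0$, the same bound holds for $\|\delta(t)\|_\infty$, with a constant that also depends on $\gamma$.*

By conditioning, (a) covers random initializations that are independent of the data. A fixed read-out has $W=0$, so the width then plays no role at all. A read-out that depends in a Lipschitz way on a bounded number of $D\times D$ matrices of bounded operator norm has $W=O(D^2)$. Linearized attention is an example. For $\mathcal T=\mathcal F_M$, conditions (a) and (b) together give the sample size
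$$S\ge C\big(N\ln N+\min(D,N)^{I-1}\big).\tag{4}$$
In (b) and (c) the initialization may depend on the data. In particular, (b) applies to every stationary point with embeddings in the unit ball.

*Remark* 1. As in [5], different classes may end up at the same point. This cannot happen once the training error and the right side of (3) are small, provided the classes have comparable sizes and $g$ distinguishes them. The read-out then approximates $g$ on the class means, and it is $M$-Lipschitz in each slot.

**Proof idea and overview.** Under the population gradient, all displacements in a slot are multiplied by one common contraction (Lemma 2). Near the clustered tables, the sampling error is too small to undo this (Lemma 3). This step is a dimension-free version of the Taylor expansion in [5].

The difficulty is to reach that neighborhood, because the empirical gradient need not concentrate uniformly over all tables. We show that, whatever the read-out does, the trajectory stays close to a population Euler scheme whose iterates are classwise affine images of $v^0$. On such tables, the gradient of the read-out in one slot has coordinates in a fixed function space of dimension at most $(D+K)^{I-1}$. Lemma 4 shows that this dimension is added to $N$, and that the number of coordinates does not matter. The details are in Appendices A and B.

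## 4 Analysis of Gradient Dynamics below the Threshold

We now show that the second term in (4) is needed. For $I=2$ it is dominated by the first, so we assume $I\ge3$.

**Setting.** Let $g$ take values in $\{\pm1\}$ and let $\lambda=1$, which can be arranged by rescaling. Fix $0<\rho\le1/2$, and let $q\in[1/2,1)$ solve $q(1-q)=\rho^2$. We initialize at $v(0)=\rho x$, where the $x(i,n)$ are uniform on the unit sphere and independent of each other and of $\mathcal D$. Define
$$X_{\boldsymbol n}=x(1,n_1)\otimes\dots\otimes x(I,n_I),\qquad \mu=P[fX],\qquad T=\sum_{s=1}^S\big(f(\boldsymbol n^s)X_{\boldsymbol n^s}-\mu\big).\tag{5}$$
We use the time-independent read-out $\hat f=q\rho^{-I}T$. Without the centering by $\mu$, this is the Hebbian rule. Equivalently, it results from one gradient step of suitable size on the read-out tensor, started at zero.

**Results.** Below the threshold, this read-out is bounded and stops the embeddings from moving.

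**Theorem 2.** *Let $\gamma,\varepsilon\in(0,1)$. There are $M,c>0$, depending only on $I,K,\rho,\gamma,\varepsilon$, such that the following holds whenever*
$$c^{-1}N\ln N\le S\le\min\big(cD^{I-1},\,N^{I-1-\gamma}\big).\tag{6}$$
*With probability at least $1-\varepsilon$, we have $\hat f\in\mathcal F_M$, Assumption 2 holds, and for all $t\ge0$*
$$\|v(t)-v(0)\|_2\le\varepsilon,\qquad\|\delta(t)\|_2\ge\rho,\qquad\hat\ell(t)\le(1-q)^2+\varepsilon,\qquad\ell(t)\ge1-\varepsilon .$$
*If also $S\le cN^{I/2}$, the same holds with $\mu$ omitted from the definition of $T$.*

The training error thus stays below $1/4+\varepsilon$, while the test error is essentially no better than that of predicting zero. Applying Theorem 1 with the same $M$ determines the threshold. For
$$C(N\ln N)^{1/(I-1)}\le D\le N^{1-\gamma},$$
the number of samples beyond which clustering is guaranteed for all read-outs in $\mathcal F_M$ is $\Theta(D^{I-1})$. For $D\ge N$ it is $N^{I-1}$, up to a factor $N^\gamma$. The other conditions of Theorem 1 are also nearly sharp.

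**Corollary 1.** *Assume (6), and let $M$ be as in Theorem 2. In each of the following situations, with probability at least $1-\varepsilon$, some trajectory satisfies Assumptions 1 and 2 and has $\|\delta(t)\|_2\ge\rho$ for all $t$.*

1. *The initial table is a suitable fixed $v^0$, and $\mathcal T$ is a suitable family with $\ln|\mathcal T|\le IS\ln N$.*
2. *The family $\mathcal T$ consists of one suitable read-out, of width at most $DN^{IS}$, and the initial table may depend on the data.*

**Proof idea and overview.** The tensor $T$ is the image of a sparse random tensor under $I$ random linear maps. We remove these maps one at a time with Chevet's inequality, and bound the remaining tensors using [4, 12]. This gives $\|T\|=O(1)$ without logarithmic factors. We then show that, to second order around $x$, each sample interacts essentially only with its own term of $T$ (Appendix C). As a result, the regularized loss is larger on a small sphere around $v(0)$ than at its center, and the flow cannot cross this sphere (Appendix D).

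**Discussion of assumptions.** The results have the following limitations.

- Theorem 2 fits the read-out first and then freezes it. We do not claim that simultaneous gradient flow on both parts stays trapped.
- The centering $\mu$ depends on $f$. For $S>cN^{I/2}$, Theorem 2 therefore gives the existence of a bad read-out rather than a training rule.
- We do not track the dependence on $K$, $M$ and $\lambda$. In case (a), our constant is at least exponential in $M^2/\lambda$.

## 5 Conclusion

We asked how many samples wide embeddings need in order to cluster. For initializations independent of the data, width has a cost only through the read-out. If the read-out is unrestricted apart from a bound, widths up to order $(N\ln N)^{1/(I-1)}$ are free. Beyond that the cost grows like $D^{I-1}$, until it saturates near $D=N$.

Three questions remain open. The first is whether the factor $N^\gamma$ can be removed. The second is how long simultaneous training of read-out and embeddings takes to leave the memorizing state. The third is the threshold for data-dependent initializations when $D\ll N$.

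# Supplementary Material

Appendix A contains bounds for the loss gradient, which we use in Appendix B to prove Theorem 1. Appendix C contains bounds for the tensor $T$, which we use in Appendix D to prove Theorem 2 and Corollary 1. Both parts rely on an event $\mathcal E$ on which the statistics of the dataset concentrate. It is defined in Appendix E. The results on random matrices and tensors that we cite are stated in Appendix F.

We use symmetrization and the contraction principle as in [10]. The letters $\tau_s$ denote independent uniform signs, and $Z$ denotes a standard Gaussian vector.

## A Bounds for the Loss Gradient

In this appendix and the next, constants depend only on $I,K,M,\lambda$. For a table $u$ and a read-out $\phi$, set
$$\Psi_i(\boldsymbol n)=\big(\phi(\boldsymbol u(\boldsymbol n))-f(\boldsymbol n)\big)\nabla_i\phi(\boldsymbol u(\boldsymbol n)).$$
Define the tables
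$$\hat G(u,\phi)(i,n)=N\hat P[\mathbf 1_{n_i=n}\Psi_i],\qquad G(u,\phi)(i,n)=NP[\mathbf 1_{n_i=n}\Psi_i],\qquad\xi=\hat G-G .$$
Equation (1) then reads $\dot v=-\hat G(v,\hat f_t)-\lambda v$. We call $(u,\phi)$ *admissible* if $\|u\|_\infty\le3$ and $\phi\in\mathcal F_M$.

**Lemma 1.** *For $\phi\in\mathcal F_M$, the map $(\phi-g(\boldsymbol k))\nabla_i\phi$ and its first two derivatives have norm at most $C$ on $(3B)^I$. On $\mathcal E$, admissible pairs satisfy $\|\hat G\|_\infty+\|G\|_\infty\le C$ and*
$$\|\hat G(u,\phi)-\hat G(u',\phi')\|_2\le C\big(\|u-u'\|_2+\|\phi-\phi'\|\big).$$
*The same Lipschitz bound holds for $\hat\ell$ and $\ell$.*

*Proof.* An affine function $a$ with $|a|\le1$ on $B$ satisfies $|a(0)|+|\nabla a|\le1$. Apply this one slot at a time. It follows that any read-out $\phi$, and its mixed derivatives along unit vectors in distinct slots, are bounded by $3^I\|\phi\|$ on $(3B)^I$. Derivatives taken twice in one slot vanish. This proves the first claim.

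It also shows that $\Psi_i(\boldsymbol n)$ changes by at most $C\sum_j|(u-u')(j,n_j)|+C\|\phi-\phi'\|$ between the two pairs, and likewise the squared error of $\boldsymbol n$. On $\mathcal E$ every token occurs at most $2S/N$ times. The remaining claims follow by summing over the samples and using Cauchy–Schwarz. $\square$

**Lemma 2.** *For an admissible pair, there are matrices $0\preceq H_i\preceq C\,\mathrm{Id}$ such that $(QG)(i,n)=H_i(Qu)(i,n)$ for all $i,n$. Under Assumptions 1 and 2, for $2\le p<\infty$ and almost every $t$,*
$$\frac d{dt}\|\delta\|_p\le-\lambda\|\delta\|_p+2\|\xi(v,\hat f_t)\|_p.\tag{7}$$

*Proof.* Write $\phi(\boldsymbol u(\boldsymbol n))=\phi^{0}(\boldsymbol n)+\langle u(i,n_i),\nabla_i\phi\rangle$. Neither $\phi^0$ nor $\nabla_i\phi$ depends on $n_i$. Since $P$ is a product measure,
$$G(i,n)=H_iu(i,n)+b(i,\Pi_i(n)),\qquad H_i=P[\nabla_i\phi\otimes\nabla_i\phi],$$
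for some vectors $b(i,k)$. Applying $Q$ removes the second term.

Hence $\dot\delta=-(H_i+\lambda)\delta-Q\xi$ in slot $i$. For each token this gives $\frac d{dt}|\delta|\le-\lambda|\delta|+|Q\xi|$. Hölder's inequality and $\|Q\xi\|_p\le2\|\xi\|_p$ give (7). $\square$

Next we bound the sampling error near the clustered tables.

**Lemma 3.** *On $\mathcal E$, for all $\|u\|_\infty\le1$, $\phi\in\mathcal F_M$ and $2\le p<\infty$,*
$$\|\xi(u,\phi)\|_p\le C\big(\sigma+\sigma^{2/p}\|Qu\|_p+\|Qu\|_2^2\big),\qquad|\hat\ell-\ell|\le C\big(\sigma+\|Qu\|_2\big),$$
*where $C$ does not depend on $p$.*

*Proof.* Put $\delta_j=(Qu)(j,\cdot)$. Fix $i$ and a tuple with $n_i=n$ and $\Pi(\boldsymbol n)=\boldsymbol k$. Expand $\Psi_i$ in the slots $j\ne i$ around the class means, keeping $u(i,n)$ fixed. By Lemma 1,
$$\Psi_i(\boldsymbol n)=a(n,\boldsymbol k)+\sum_{j\ne i}L_j(n,\boldsymbol k)\delta_j(n_j)+R(\boldsymbol n),$$
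where $|a|\le C$, $\|L_j\|\le C$ and $|R|\le C\sum_{j\ne i}|\delta_j(n_j)|^2$.

We use the centered count matrices $E^{\boldsymbol k,i,j}$ and $E^{i,j}$ of Appendix E. By the bound on their row sums, the first term contributes at most $C\sigma$ to $|\xi(i,n)|$. The second term contributes
$$\sum_{\boldsymbol k}\sum_{j\ne i}L_j(n,\boldsymbol k)\,(E^{\boldsymbol k,i,j}\delta_j)(n).$$
The contribution of the remainder is at most
$$N(\hat P+P)[\mathbf 1_{n_i=n}|R|]\le C\sum_{j\ne i}\Big((E^{i,j}|\delta_j|^2)(n)+2\|\delta_j\|_2^2\Big).$$
The first claim now follows from (15) and $|\delta_j|\le2$.

Replacing $u$ by its class means changes $\hat\ell$ and $\ell$ by at most $C\|Qu\|_2$. After this replacement, the error of a tuple depends only on $\boldsymbol k$. The frequencies of $\boldsymbol k$ under $\hat P$ and $P$ differ by at most $C\sigma$, again by the bound on row sums. This proves the second claim. $\square$

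The next lemma is the source of the exponent $I-1$. Its Gaussian projection step comes from the usual proof of the little Grothendieck inequality.

**Lemma 4.** *Fix $i$ and a space $V$ of real functions on $[N]^I$ of dimension at most $r$. Let $\mathcal H$ consist of the functions $\boldsymbol n\mapsto\langle z(n_i),\Phi(\boldsymbol n)\rangle$, where $z$ and $\Phi$ take values in a Euclidean unit ball of any dimension and every coordinate of $\Phi$ lies in $V$. Then, for every dataset,*
$$\mathbb E_\tau\sup_{h\in\mathcal H}\Big|\frac1S\sum_s\tau_sh(\boldsymbol n^s)\Big|\le C\sqrt{\frac{N+r}S}.$$

*Proof.* Let $\Lambda$ be the orthogonal projection of $\mathbb R^S$ onto $\{(a(\boldsymbol n^s))_s:a\in V\}$. For $\chi\in\{\pm1\}^N$ put $\tau^\chi=(\tau_s\chi(n_i^s))_s$. The vector $a_Z=(\langle Z,\Phi(\boldsymbol n^s)\rangle)_s$ lies in the range of $\Lambda$, and $\mathbb E_Z|a_Z|\le\sqrt S$. Therefore
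$$\Big|\sum_s\tau_sh(\boldsymbol n^s)\Big|\le\sum_n\Big|\sum_{s:\,n_i^s=n}\tau_s\Phi(\boldsymbol n^s)\Big|=\sqrt{\frac\pi2}\,\mathbb E_Z\max_\chi\langle\tau^\chi,a_Z\rangle\le\sqrt{\frac{\pi S}2}\max_\chi|\Lambda\tau^\chi|.$$
The right side does not depend on $h$. Each $\tau^\chi$ has the law of $\tau$, and
$$\mathbb Ee^{|\Lambda\tau|^2/4}=\mathbb Ee^{\langle\Lambda Z,\tau\rangle/\sqrt2}\le\mathbb Ee^{|\Lambda Z|^2/4}\le2^{r/2}.$$
By Jensen's inequality, $\mathbb E\max_\chi|\Lambda\tau^\chi|^2\le4\ln(2^{N+r/2})$. $\square$

**Lemma 5.** *Let $\mathcal V$ be a deterministic set of admissible pairs. Suppose that one of the following holds.*

*(i) $|\mathcal V|\le e^r$.*

*(ii) For each $j$ there is a space $V_j\subset\mathbb R^{[N]}$ of dimension at most $r^{1/(I-1)}$. It contains the class indicators of slot $j$ and the coordinates of $u(j,\cdot)$ for all $(u,\phi)\in\mathcal V$.*

*Then, with probability at least $1-e^{-N}$,*
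$$\sup_{\mathcal V}\|\xi\|_1\le C\sqrt{(N+r)/S}.$$

*Proof.* Changing one sample changes $\|\xi\|_1$ by at most $C/S$. For a fixed pair, a variance computation gives $\mathbb E|\xi(i,n)|^2\le CN/S$. McDiarmid's inequality and a union bound settle case (i).

In case (ii), McDiarmid's inequality reduces the claim to a bound on the expected supremum. We have
$$\frac1N\sum_n|\xi(i,n)|=\sup_{z:[N]\to B}(\hat P-P)[h_1h_2],\qquad h_1=\phi(\boldsymbol u)-f,\quad h_2=\langle z(n_i),\nabla_i\phi\rangle .$$
Let $g_k(\boldsymbol n)$ be the value of $g$ at $\Pi(\boldsymbol n)$ with the $i$-th class replaced by $k$. With $\phi^0$ as in the proof of Lemma 2,
$$h_1\pm h_2=\Big\langle\big(u(i,n_i)\pm z(n_i),\,1,\,-\mathbf e_{\Pi_i(n_i)}\big),\ \big(\nabla_i\phi,\,\phi^0,\,(g_k)_{k\in[K]}\big)\Big\rangle .$$
Both vectors have norm at most $C$. The coordinates of the second lie in $V=\bigotimes_{j\ne i}V_j$, which has dimension at most $r$. Thus $h_1\pm h_2\in C\mathcal H$.

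Since $4h_1h_2=(h_1+h_2)^2-(h_1-h_2)^2$, it remains to bound $\mathbb E\sup_{\mathcal H}|(\hat P-P)h^2|$. By symmetrization, contraction and Lemma 4, this is at most $C\sqrt{(N+r)/S}$. $\square$

On $\mathcal E$, Lemma 1 gives $\|\xi\|_2^2\le C\|\xi\|_1$. Lemma 5 therefore makes $\|\xi\|_2$ smaller than any given constant once $S/(N+r)$ is large enough.

## B Proof of the Clustering Result

*Proof of Theorem 1.* We work on $\mathcal E$ and apply Lemma 5 twice. The total failure probability is at most $1/N+2e^{-N}\le2/N$. By enlarging the constant in $S\ge CN\ln N$, we may take $\sigma$ as small as needed.

*Step 1: a neighborhood of the clustered tables.* Lemmas 2 and 3 give
$$\frac d{dt}\|\delta\|_p\le-\lambda\|\delta\|_p+C_1\big(\sigma+\sigma^{2/p}\|\delta\|_p+\|\delta\|_2^2\big).\tag{8}$$
Put $\varepsilon_0=\min(\lambda/(4C_1),1/2)$, and assume $\sigma\le\varepsilon_0$ and $2C_1\sigma/\lambda<\varepsilon_0$. As long as $\|\delta\|_2\le\varepsilon_0$, inequality (8) gives
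$$\frac d{dt}\|\delta\|_2\le-\frac\lambda2\|\delta\|_2+C_1\sigma .$$
Suppose $\|\delta(t_0)\|_2<\varepsilon_0$ at some time $t_0\le C$. Then this inequality persists, and for $t\ge t_0$
$$\|\delta(t)\|_2\le\varepsilon_0e^{-\lambda(t-t_0)/2}+2C_1\sigma/\lambda .$$
For $t\le t_0$ we use $\|\delta\|_2\le\sqrt I$. Together with Lemma 3, this proves (3).

Now define $p\ge2$ by $\sigma^{2/p}=\varepsilon_0$. By (8) and (3),
$$\frac d{dt}\|\delta\|_p\le-\frac{3\lambda}4\|\delta\|_p+C(\sigma+e^{-\lambda t}),$$
so $\|\delta\|_p\le C(e^{-\lambda t/2}+\sigma)$. Moreover, $\|\delta\|_\infty\le N^{1/p}\|\delta\|_p$. If $S\ge N^{1+\gamma}$, then $p\ge c_\gamma\ln N$, and $N^{1/p}$ is bounded.

It remains to find $t_0$. In case (c) we take $t_0=0$ and $c<\varepsilon_0$. In the other cases we define $t_0$ by $\sqrt Ie^{-\lambda t_0}=\varepsilon_0/2$.

*Step 2: case (b).* Apply Lemma 5(ii) to all admissible pairs, with $V_j=\mathbb R^{[N]}$. For $S\ge CN^{I-1}$ we obtain $\|\xi\|_2\le\lambda\varepsilon_0/8$ uniformly. Then (7) gives $\|\delta(t_0)\|_2\le\varepsilon_0/2+\varepsilon_0/4<\varepsilon_0$.

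*Step 3: reference paths for case (a).* Let $h=t_0/L$, where the integer $L$ is a large constant chosen below. Take $c\le h$, and let $\mathcal T_0\subset\mathcal T$ be a $c$-net of size $e^W$.

Consider the convex set of tables whose class means lie in $B$. It contains every $v(t)$. The nearest-point projection $\pi$ onto this set projects each class mean onto $B$ and leaves the displacements unchanged. For any $\phi_0,\dots,\phi_{L-1}\in\mathcal T_0$, define
$$u^0=v^0,\qquad u^{l+1}=\pi\big(u^l+hF(u^l,\phi_l)\big),\qquad F(u,\phi)=-G(u,\phi)-\lambda u .$$
By Lemma 2, one step multiplies the displacements in slot $i$ by $\mathrm{Id}-h(H_i+\lambda)$. For small $h$, induction therefore gives
$$(Qu^l)(i,n)=A_{i,l}(Qv^0)(i,n),\qquad\|A_{i,l}\|\le(1-\lambda h)^l,\qquad\|u^l\|_\infty\le3.\tag{9}$$
In particular, $\|Qu^L\|_2\le\varepsilon_0/2$.

Let $\mathcal V$ be the set of all pairs $(u^l,\phi_l)$ that arise in this way. It does not depend on $\mathcal D$ and has at most $Le^{LW}$ elements. By (9), the coordinates of $u^l(j,\cdot)$ lie in the span of the class indicators and the coordinates of $v^0(j,\cdot)$. This span has dimension at most $D+K$. Hence Lemma 5 applies with
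$$r=\min\big(LW+\ln L,\ (D+K)^{I-1}\big).$$
If the constant in the theorem is large enough in terms of $L$, we obtain $\|\xi\|_2\le h$ on $\mathcal V$.

*Step 4: every trajectory follows a reference path.* We choose the $\phi_l$ by the extremal shift rule of Krasovskii and Subbotin [8]. Given $u^l$, put
$$d_l=u^l-v(lh),\qquad\Delta_l=v((l+1)h)-v(lh).$$
Since $\Delta_l$ is the integral of $\dot v$, there is a time $t'\in[lh,(l+1)h]$ at which (1) holds and
$$h\langle d_l,\dot v(t')\rangle\le\langle d_l,\Delta_l\rangle .$$
Here the inner product is that of $\|\cdot\|_2$. Choose $\phi_l\in\mathcal T_0$ within distance $h$ of $\hat f_{t'}$.

By Lemma 1, $\|\dot v\|_2$ and $\|F\|_2$ are bounded. Lemma 1 and Step 3 then give
$$\|F(u^l,\phi_l)-\dot v(t')\|_2\le C(\|d_l\|_2+h).$$
The map $\pi$ is $1$-Lipschitz and fixes $v((l+1)h)$, so
$$\begin{aligned}\|d_{l+1}\|_2^2&\le\|d_l+hF(u^l,\phi_l)-\Delta_l\|_2^2\\&\le\|d_l\|_2^2+2h\langle d_l,F(u^l,\phi_l)-\dot v(t')\rangle+Ch^2\\&\le(1+C_2h)\|d_l\|_2^2+C_2h^2 .\end{aligned}$$
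The constant $C_2$ does not depend on $h$. Since $d_0=0$, we get $\|d_L\|_2^2\le he^{C_2t_0}$. We fix $L$ so that this is less than $\varepsilon_0^2/4$. Then
$$\|\delta(t_0)\|_2\le\|Qu^L\|_2+\|d_L\|_2<\varepsilon_0 .\qquad\square$$

## C Bounds for the Hebbian Read-out

We assume the setting of Section 4 and condition (6) with $c$ small. Constants in this appendix depend only on $I,K,\gamma$. Note that (6) implies $\sigma\le\sqrt c$, and that it forces $N\to\infty$ as $c\to0$.

**Lemma 6.** *We have $\mathbb E\|T\|\le C$.*

*Proof.* *Step 1: removing the embeddings.* Put $\mathbf e_{\boldsymbol n}=\mathbf e_{n_1}\otimes\dots\otimes\mathbf e_{n_I}$ and
$$A=\sum_s\big(f(\boldsymbol n^s)\mathbf e_{\boldsymbol n^s}-P[f\mathbf e]\big)\in(\mathbb R^N)^{\otimes I}.$$
The form $T$ is obtained by composing $A$, in each slot $i$, with the $N\times D$ matrix whose rows are the $x(i,n)$.

Multiply these rows by independent radii to obtain matrices $\Gamma_i$ with independent $\mathcal N(0,1/D)$ entries. The radii have a common mean, which is at least $1/2$. Multilinearity and Jensen's inequality give
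$$\mathbb E\|T\|\le2^I\,\mathbb E\|A(\Gamma_1\cdot,\dots,\Gamma_I\cdot)\|.$$
For a fixed tensor $A'$, apply Theorem 4 to the set $\{A'(\cdot,z_2,z_3,\dots):|z_j|\le1\}$. This gives
$$\mathbb E\|A'(\Gamma_1\cdot,\cdot,\dots)\|\le C\|A'\|+CD^{-1/2}\,\mathbb E\|A'(Z,\cdot,\dots)\|.$$
For $J\subset[I]$, let $A_J$ be $A$ with independent standard Gaussian vectors $Z_j$ inserted in the slots $j\in J$. Applying the last inequality in every slot yields
$$\mathbb E\|T\|\le C\sum_{J\subset[I]}D^{-|J|/2}\,\mathbb E\|A_J\|.\tag{10}$$

If $|J|\ge I-1$, then $\mathbb E\|A_J\|^2$ is at most the expected squared Frobenius norm of $A$. This is at most $S\le D^{I-1}$, so these terms of (10) are bounded.

For the other terms, we symmetrize given the $Z_j$. We then remove the weights $f(\boldsymbol n^s)\prod_{j\in J}Z_j(n_j^s)$ by contraction. This gives
$$\mathbb E\|A_J\|\le C(\ln N)^{|J|/2}\,\nu_{I-|J|},\qquad\nu_r=\mathbb E\Big\|\sum_s\tau_s\,\mathbf e_{n_1^s}\otimes\dots\otimes\mathbf e_{n_r^s}\Big\|.\tag{11}$$

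*Step 2: the terms with $1\le|J|\le I-2$.* Put $j=|J|$ and $r=I-j$. Replacing the signs in $\nu_r$ by Gaussians costs a constant factor. Given $\mathcal D$, the entries are then independent Gaussians whose variances count samples.

A fiber is a set of entries obtained by fixing all indices but one. By Bernstein's inequality and a union bound, the largest number of samples in a fiber has expectation at most $C(S/N^{r-1}+\ln N)$. Theorem 5 therefore gives
$$\nu_r\le C(\ln N)^3\big(1+\sqrt{S/N^{r-1}}\big).$$
By (6), $D\ge S^{1/(I-1)}\ge N^{1/(I-1)}$, and hence
$$\frac S{D^jN^{I-1-j}}\le\Big(\frac S{N^{I-1}}\Big)^{\frac{I-1-j}{I-1}}\le N^{-\gamma/(I-1)}.$$
Each of these terms of (10) is thus at most a power of $\ln N$ times a negative power of $N$, up to a constant.

*Step 3: the term $J=\emptyset$.* For $\mathcal S\subset[N]^I$ let $\psi(\mathcal S)=\mathbb E\|\sum_{\boldsymbol n\in\mathcal S}\tau_{\boldsymbol n}\mathbf e_{\boldsymbol n}\|$. By contraction, $\psi$ is increasing. Let $\mathcal S_m$ be the set of tuples seen in the first $m$ of a sequence of uniform draws.

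The probability that some tuple occurs at least $2I$ times in $\mathcal D$ is at most $N^I(S/N^I)^{2I}\le N^{-I}$. On this event we bound the norm in $\nu_I$ by $S\le N^I$. On its complement we use contraction. Hence
$$\nu_I\le1+2I\,\mathbb E\psi(\mathcal S_S).$$
Let $m$ be an independent Poisson variable with mean $2S$. Then $m\ge S$ with probability at least $1/2$, so $\mathbb E\psi(\mathcal S_S)\le2\,\mathbb E\psi(\mathcal S_m)$. The tuples belong to $\mathcal S_m$ independently, each with probability at most $2S/N^I\le2N^{-1-\gamma}$. Theorem 6 gives $\mathbb E\psi(\mathcal S_m)\le C$. $\square$

We next measure the interference between samples. Put
$$Y_s=f(\boldsymbol n^s)X_{\boldsymbol n^s}-\mu,\qquad T^{(s)}=T-f(\boldsymbol n^s)X_{\boldsymbol n^s}=\sum_{s'\ne s}Y_{s'}-\mu .$$
Given $i<j$, maps $z,z':[N]\to B$ and a tensor $T'$, define $\Theta_{\boldsymbol n}(T')$ as follows. Evaluate $T'$ at $z(n_i)$ in slot $i$, at $z'(n_j)$ in slot $j$, and at $x(l,n_l)$ in every other slot $l$, and multiply by $f(\boldsymbol n)$. With $\bar x(i,k)=\frac1N\sum_{n\in\Pi_i^{-1}(k)}x(i,n)$, set
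$$\begin{aligned}\beta&=\sum_{i,k}|\bar x(i,k)|,\\ \eta^2&=\frac1S\sum_{s,i}\big|\nabla_iT^{(s)}(\boldsymbol x(\boldsymbol n^s))\big|^2+P\big[T(\boldsymbol x)^2\big],\\ \zeta&=\max_{i<j}\sup_{z,z'}\Big|\frac1S\sum_s\Theta_{\boldsymbol n^s}(T^{(s)})\Big|.\end{aligned}$$

**Lemma 7.** *For every $\varepsilon>0$ there is $M_0$ with the following property. For every $\kappa>0$, if $c$ is small enough, then with probability at least $1-\varepsilon$ the event $\mathcal E$ holds and*
$$\|T\|\le M_0,\qquad\max(\sigma,\beta,\eta,\zeta)\le\kappa .$$
*If $S\le cN^{I/2}$, we may also require $S\|\mu\|\le\kappa$.*

*Proof.* *The means.* We have $\mathbb E|\bar x(i,k)|\le N^{-1/2}$, so $\mathbb E\beta\le CN^{-1/2}$. Since $\mu=\sum_{\boldsymbol k}g(\boldsymbol k)\bigotimes_i\bar x(i,k_i)$,
$$\|\mu\|\le\prod_i\sum_k|\bar x(i,k)|.$$
The factors are independent and at most one. Hence $\|\mu\|\le\beta$ and $\mathbb E\|\mu\|\le CN^{-I/2}$.

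*The bound for $\eta$.* Condition on $x$ and on $\boldsymbol n^s=\boldsymbol n$. For a uniform tuple $\boldsymbol m$, let $y=f(\boldsymbol m)\nabla_iX_{\boldsymbol m}(\boldsymbol x(\boldsymbol n))$. Then $\nabla_iT^{(s)}(\boldsymbol x(\boldsymbol n))$ is a sum of $S-1$ independent copies of $y-\mathbb Ey$, minus $\mathbb Ey$. Its second moment is at most $S\,\mathbb E|y|^2$, where
$$|y|^2=\prod_{j\ne i}\langle x(j,m_j),x(j,n_j)\rangle^2 .$$
Without the conditioning, these factors are independent and have mean at most $1/D+1/N$. The term $P[T(\boldsymbol x)^2]$ is treated in the same way. Therefore
$$\mathbb E\eta^2\le CS(1/D+1/N)^{I-1}\le C(c+N^{-\gamma}).$$

*The bound for $\zeta$.* Fix $i<j$. Let $U$ be a uniformly random subset of $[S]$, and put $T_U=\sum_{s'\notin U}Y_{s'}$. Then
$$\sum_s\Theta_{\boldsymbol n^s}(T^{(s)}+\mu)=4\,\mathbb E_U\sum_{s\in U}\Theta_{\boldsymbol n^s}(T_U).$$
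Condition on $x$, on $U$ and on the samples outside $U$. View $z,z'$ as vectors in $\mathbb R^{ND}$, of length at most $\sqrt N$. Then $\Theta_{\boldsymbol n^s}(T_U)=\langle z,\Xi_sz'\rangle$, where $\Xi_s$ has a single nonzero block. This block is at position $(n_i^s,n_j^s)$ and has norm at most $\|T_U\|$.

The matrices $\Xi_s$, $s\in U$, are independent. Both $\mathbb E\,\Xi_s\Xi_s^\top$ and $\mathbb E\,\Xi_s^\top\Xi_s$ have norm at most $\|T_U\|^2/N$. We may restrict the blocks to the spans of $x(i,\cdot)$ and $x(j,\cdot)$, so the matrices have size at most $N^2$. Theorem 3 gives
$$\frac NS\,\mathbb E\Big\|\sum_{s\in U}(\Xi_s-\mathbb E\,\Xi_s)\Big\|\le C\sigma\|T_U\|.$$

To bound the mean $P[\Theta(T_U)]$, split the average according to $\boldsymbol k=\Pi(\boldsymbol n)$ and use multilinearity. Each slot then contains the class sums of its vectors divided by $N$, and the norms of these add up to at most one. Since $I\ge3$, there is a slot $l\notin\{i,j\}$. In that slot the norms add up to at most $\beta$. Thus $|P[\Theta(T_U)]|\le\beta\|T_U\|$ for all $z,z'$.

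By Jensen's inequality, $\mathbb E[\|T_U\|\mid x]\le\mathbb E[\|T\|\mid x]$. Altogether,
$$\mathbb E[\zeta\mid x]\le C(\sigma+\beta)\,\mathbb E[\|T\|\mid x]+\beta .$$

By Lemma 6 and Markov's inequality, $\|T\|$ and $\mathbb E[\|T\|\mid x]$ are at most $M_0=C/\varepsilon$ with probability at least $1-\varepsilon/2$. The remaining claims follow, for small $c$, from Markov's inequality and Lemma 8. $\square$

## D Proofs of the Memorization Results

*Proof of Theorem 2.* We work on the event of Lemma 7, with $\kappa\le1$ chosen at the end. Constants may now depend on $\rho$ and $M_0$, but not on $\kappa$. We take $M=\rho^{-I}(M_0+1)$. By (2), the flow exists for all time and satisfies Assumption 2.

*Step 1: the energy.* Write a table with $\|v\|_\infty\le1$ as $v=\rho(x+e)$. Then $\|e\|_\infty\le C$. For a sample $\boldsymbol n^s$, put
$$e_i=e(i,n_i^s),\qquad\alpha_i=\langle x(i,n_i^s),e_i\rangle,\qquad m=f(\boldsymbol n^s)\,T\big((\boldsymbol x+\boldsymbol e)(\boldsymbol n^s)\big)-1 .$$
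The squared error of this sample is $(qm-(1-q))^2$. Since $q(1-q)=\rho^2$,
$$\hat\ell+\|v\|_2^2=(1-q)^2+\rho^2\big(I+\mathcal J(e)\big),$$
where
$$\mathcal J(e)=-2\hat Pm+\frac q{1-q}\hat Pm^2+\|x+e\|_2^2-I .$$
Thus $\mathcal J$ does not increase along the flow. Separating the sample's own term of $T$ gives
$$m=\prod_i(1+\alpha_i)-1+f(\boldsymbol n^s)\,T^{(s)}\big((\boldsymbol x+\boldsymbol e)(\boldsymbol n^s)\big).\tag{12}$$
At $e=0$ we have $\hat Pm^2\le\eta^2$, so $\mathcal J(0)\le C\kappa$.

*Step 2: the barrier.* We claim that
$$\mathcal J(e)\ge\|e\|_2^2-C\|e\|_2^3-C\kappa .\tag{13}$$
Expand (12) by degree in $e$ as
$$m=a_1+a_2+b_1+b_2+R .$$
Here $a_1=\sum_i\alpha_i$ and $a_2=\sum_{i<j}\alpha_i\alpha_j$. The term $b_1$ collects degrees zero and one of the last summand in (12), and $b_2$ is its part of degree two. The remainder $R$ collects all terms of degree at least three.

By the definitions of $\eta$ and $\zeta$,
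$$\hat P|b_1|\le C\kappa,\qquad|\hat Pb_2|\le C\kappa .$$
Put $\omega=\sum_{i\ne j}|e_i||e_j|^2$. Since $\|T^{(s)}\|\le M_0+1$ and $2|e_j||e_l|\le|e_j|^2+|e_l|^2$, we have
$$|R|\le C\omega,\qquad|a_1|\,|a_2+b_2+R|\le C\omega .$$
It follows that
$$m^2\ge a_1^2+2a_1(m-a_1)\ge a_1^2-C|b_1|-C\omega .$$
We also have $\|x+e\|_2^2-I=2Pa_1+\|e\|_2^2$ and $q/(1-q)\ge1$. Combining these facts,
$$\mathcal J(e)\ge\|e\|_2^2+2(P-\hat P)a_1+\hat P(a_1^2-2a_2)-C\hat P\omega-C\kappa .$$
Now $a_1^2-2a_2=\sum_i\alpha_i^2\ge0$. By (14), $|(P-\hat P)a_1|\le C\sigma$ and
$$\hat P\omega\le P\omega+C\sigma\le C\|e\|_2^3+C\sigma .$$
This proves (13).

*Step 3: conclusion.* Choose a small radius $r_0$, and then choose $\kappa$ much smaller than $r_0^2$. By (13), $\mathcal J(e)>\mathcal J(0)$ whenever $\|e\|_2=r_0$. Hence $\|e(t)\|_2<r_0$ for all $t$.

The class means of $x$ have norm at most one, so $\|Qx\|_2^2\ge I-\beta\ge2$. Therefore
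$$\|\delta(t)\|_2\ge\rho(\sqrt2-r_0)\ge\rho .$$
At time zero, the bound on $\eta$ gives $\hat\ell\le(1-q)^2+C\kappa$ and $\ell\ge1-C\kappa$. By Lemma 1, both errors change by at most $Cr_0$ along the flow. All claims follow for small $r_0$ and $\kappa$.

Finally, let $S\le cN^{I/2}$. Omitting the centering adds $S\mu$ to $T$, and this tensor has norm at most $\kappa$. The read-out remains $I$-linear and in $\mathcal F_M$. The quantities $\hat\ell$, $\ell$ and $\mathcal J$ change by at most $C\kappa$, uniformly over $\|v\|_\infty\le1$. The same argument therefore applies. $\square$

*Proof of Corollary 1.* Fix $x$ so that the conclusion of Theorem 2 has probability at least $1-\varepsilon$ over $\mathcal D$. Each of the $N^{IS}$ possible datasets defines a read-out $q\rho^{-I}T$. Let $\mathcal T$ consist of those that lie in $\mathcal F_M$. With $v^0=\rho x$, this proves the first claim.

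For the second claim, give each $\phi\in\mathcal T$ its own block of $D$ coordinates. Set
$$\hat f(v_1,\dots,v_I)=\sum_{\phi\in\mathcal T}\phi(v_1^\phi,\dots,v_I^\phi),$$
where $v_i^\phi$ is the corresponding block of $v_i$. On $B^I$ we have $|\hat f|\le M\sum_\phi|v_1^\phi||v_2^\phi|\le M$. Tables supported in one block remain in that block under (1). Starting from $\rho x$ in the block that belongs to $\mathcal D$ reproduces the trajectory of Theorem 2. $\square$

## E Concentration of Datapoint Statistics

The following is a variant of Theorem 9 of [5]. For $i\ne j$ and $\boldsymbol k\in[K]^I$, define $N\times N$ matrices by
$$E^{\boldsymbol k,i,j}_{n,n'}=N(\hat P-P)\big[\mathbf 1_{\Pi(\boldsymbol n)=\boldsymbol k,\;n_i=n,\;n_j=n'}\big],\qquad E^{i,j}=\sum_{\boldsymbol k}E^{\boldsymbol k,i,j}.$$
Let $\mathcal E$ be the event that, for every $E^{\boldsymbol k,i,j}$, the operator norm and the absolute value of each row sum are at most $C_0\sigma$. Here $C_0=C_0(I,K)$ is a large constant.

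**Lemma 8.** *If $S\ge CN\ln N$, then $\mathcal E$ has probability at least $1-1/N$. On $\mathcal E$, every token occurs at most $2S/N$ times, and*
$$|(\hat P-P)[a(n_i)b(n_j)]|\le C\sigma\|a\|_2\|b\|_2\tag{14}$$
*for all $a,b:[N]\to\mathbb R$ and $i\ne j$. Moreover, for $2\le p<\infty$ and every map $u$ from $[N]$ to a Euclidean space,*
$$\|E^{\boldsymbol k,i,j}u\|_p\le C\sigma^{2/p}\|u\|_p .\tag{15}$$

*Proof.* The matrix $\frac SNE^{\boldsymbol k,i,j}$ is a sum of $S$ independent centered matrices of norm at most two, with variance parameter at most $S/N$. Its row sums are centered binomial variables with variance at most $S/N$. Theorem 3 and a union bound give the stated probability.

Summing the row sums over $\boldsymbol k$ bounds the token counts. Inequality (14) holds because its left side equals $|a^\top E^{i,j}b|/N$. On vector-valued functions, $E^{\boldsymbol k,i,j}$ has norm at most $C_0\sigma$ for $p=2$ and at most three for $p=\infty$. Riesz–Thorin interpolation gives (15). $\square$

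## F Norm Bounds for Random Matrices and Tensors

We state the cited results in the form in which we use them.

**Theorem 3** (matrix Bernstein inequality, Theorem 6.1.1 in [16]). *Let $\Xi_s$ be independent centered $d_1\times d_2$ matrices of norm at most $R$. Suppose that $\sum_s\mathbb E\,\Xi_s\Xi_s^\top$ and $\sum_s\mathbb E\,\Xi_s^\top\Xi_s$ have norm at most $V$, and put $d=d_1+d_2$. Then*
$$\mathbb P\Big(\Big\|\sum_s\Xi_s\Big\|\ge t\Big)\le d\,e^{-t^2/(2V+2Rt/3)},\qquad\mathbb E\Big\|\sum_s\Xi_s\Big\|\le\sqrt{2V\ln d}+\tfrac13R\ln d .$$

**Theorem 4** (Chevet's inequality, see [10, Section 3.3]). *Let $U\subset\mathbb R^N$ be bounded, and let $\Gamma$ be an $N\times D$ matrix with independent $\mathcal N(0,1/D)$ entries. For an absolute constant $C$,*
$$\mathbb E\sup_{u\in U}|\Gamma^\top u|\le C\sup_{u\in U}|u|+CD^{-1/2}\,\mathbb E\sup_{u\in U}|\langle Z,u\rangle| .$$

**Theorem 5** (consequence of Theorem 1.1 in [4]). *Let $N\ge2$, and let $Y\in(\mathbb R^N)^{\otimes r}$ have independent centered Gaussian entries. Suppose that the variances in every fiber add up to at most $V$. Then $\mathbb E\|Y\|\le C_r(\ln N)^2\sqrt V$.*

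**Theorem 6** (Theorem 3.1 in [12]). *Let $N\ge5$, $\gamma\in(0,1)$, $L\ge1$ and $2\le r\le\gamma\ln N/(5\ln\ln N)$. Let $Y\in(\mathbb R^N)^{\otimes r}$ have independent entries in $[-1,1]$, each nonzero with probability at most $LN^{-1-\gamma}$. Then $\mathbb E\|Y-\mathbb EY\|\le CLr^4/\gamma$ for an absolute constant $C$.*
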